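# Exact Worst-Case Margin for Constant Delays in Nonsmooth Convex Optimization with Proximal Operator and Derivative Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies the continuous-time primal-dual algorithm of Zeng and Chen, which minimizes the sum of a differentiable convex function and a lower semi-continuous convex function under linear equality constraints. We allow any positive derivative gain and give each multiplier its own constant delay. If all delays are below an explicit margin, which depends only on the gain and the norm of the constraint matrix, the algorithm is stable and globally convergent for every such problem that has a KKT pair. The margin is exact: for equal delays at or above it, convergence fails for the zero objective. For unit gain, we also allow arbitrary time-varying delays below a bound that is optimal within a factor of four. The results are applied to distributed optimization with symmetric constant link delays.**

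***Index Terms*— Nonsmooth convex optimization, proximal operator, derivative feedback, delay margin, distributed optimization.**

## I. Introduction

Linearly constrained nonsmooth convex problems arise in sparse estimation, resource allocation and network control. Proximal operators (see [1]) make it possible to solve them by differential equations with continuous right-hand sides.

Zeng and Chen [2] combined a proximal primal equation with a dual equation that contains the derivative of the primal state. Their main result [2, Theorem 3.1] assumes a solution, Slater's condition and a twice differentiable smooth term. It states that all equilibria are Lyapunov stable and that every trajectory converges to one of them. Later work on related dynamics treats two nonsmooth terms [3], proves ergodic $O(1/t)$ rates [4], and obtains exponential stability under structural assumptions [5]. These results assume that the primal and dual parts communicate instantaneously.

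In a network, communication takes time. Yang, Liu and Wang [6] gave sufficient conditions, in the form of matrix inequalities, for a distributed optimization algorithm to tolerate delays. The designs in [7], [8] tolerate arbitrary constant delays, but they alter the algorithm by inserting a scattering transformation in each link. Exact delay margins are classical for linear consensus [9], [10], and frequency conditions for heterogeneous delays are known for linearized congestion control [11]. A linear analysis, however, does not establish global convergence for nonsmooth objectives. To our knowledge, no exact margin over all convex problems was known for a proximal primal-dual flow.

This paper determines that margin for the algorithm of [2]. There are three contributions.

- First, we prove stability, convergence and an ergodic $O(1/t)$ rate for every positive derivative gain and all constant delays, one per multiplier, below an explicit number $\tau_*$. The problem needs only a KKT pair and a once differentiable smooth term. Unit gain and zero delay give [2, Theorem 3.1].
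- Second, $\tau_*$ is optimal for every nonzero constraint matrix and every positive gain. It is the margin of the linear system obtained from the zero objective, familiar from second-order consensus [10]. The new fact is that no convex objective and no unequal choice of these delays is worse.
- Third, for unit gain we prove convergence under arbitrary time-varying delays below a bound that is at least $\tau_*/4$. We do not determine the exact time-varying margin.

The proofs use Popov's truncation argument [12] and multipliers of Zames–Falb type [13], [14]; see [15] for the use of such multipliers in optimization. The two new ingredients are a family of dissipation inequalities for the proximal equation (Lemma 3.1) and a choice within this family that works up to the linear margin (Lemma 3.2).

Section II collects notation and two known tools. Section III presents the delayed algorithm and its analysis. Section IV treats distributed optimization, and Section V concludes.

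## II. Mathematical Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_T$ for the norm of $L^2(0,T)$, and $\mathrm i$ for the imaginary unit.

Let $\phi$ be a proper lower semi-continuous convex function with conjugate $\phi^*$ and subdifferential $\partial\phi$. Its proximal operator is characterized by

$$y=\mathrm{prox}_\phi(u)\iff u-y\in\partial\phi(y).\tag{1}$$

We call $\phi$ *normalized* if $\phi\ge0=\phi(0)$. Then $\phi^*$ is also normalized, and $p\in\partial\phi(u)$ implies

$$u\in\partial\phi^*(p),\qquad 0\le\phi(u)\le\langle p,u\rangle.\tag{2}$$

A *signal* is a locally bounded measurable function of $t\ge0$. Given $\beta\in(0,1]$ and a signal $u$, define $\bar u$ and $\mathcal Ru$ by

$$\beta\dot{\bar u}+\bar u=u,\quad \bar u(0)=0,\qquad \mathcal Ru=\bar u+\dot{\bar u}=u+(1-\beta)\dot{\bar u}.\tag{3}$$

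The operator $\mathcal R$ is the causal convolution with transfer function $(1+s)/(1+\beta s)$, so $\|\mathcal Ru\|_T\le\|u\|_T/\beta$. Its inverse

$$\mathcal R^{-1}u(t)=\beta u(t)+(1-\beta)\int_0^te^{-(t-r)}u(r)\,dr\tag{4}$$

increases neither the supremum norm nor the $L^2$ norm on $[0,T]$.

The next lemma is a form of the Zames–Falb inequality [13], [14]. We include a proof that covers extended-valued functions.

*Lemma 2.1:* Let $\phi$ be normalized, and let $u,p$ be signals with $p\in\partial\phi(u)$ almost everywhere. Then
$$\int_0^T\langle p,\dot{\bar u}\rangle\,dt\ge\phi(\bar u(T))\ge0 .$$

*Proof:* By (2), $\phi(u)$ is locally bounded. Let $\beta\dot\psi+\psi=\phi(u)$ and $\psi(0)=0$. Since $\bar u(t)$ is an average of $0$ and the past values of $u$, Jensen's inequality gives $\phi(\bar u)\le\psi$. Hence
$$\beta\langle p,\dot{\bar u}\rangle=\langle p,u-\bar u\rangle\ge\phi(u)-\phi(\bar u)\ge\beta\dot\psi .$$
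Integrate and use $\psi(T)\ge\phi(\bar u(T))$. ■

*Lemma 2.2* ([16, Chapter 7]): Consider $\dot z(t)=\sum_{k=0}^mB_kz(t-\tau_k)$ with constant matrices $B_k$ and delays $\tau_k\ge0$. If $\det(sI-\sum_kB_ke^{-s\tau_k})\ne0$ whenever $\operatorname{Re}s\ge0$, then every solution with continuous initial data decays exponentially.

## III. Optimization Algorithm with Delays

### A. Problem Description

We study the problem

$$\min_{x\in\mathbb R^q}\ f(x)+g(x)\quad\text{subject to}\quad Ax=b,\tag{5}$$

where $b\in\mathbb R^m$ and $A\in\mathbb R^{m\times q}$ is a nonzero matrix with rows $a_1^{\mathrm T},\dots,a_m^{\mathrm T}$.

*Assumption 3.1:* The function $f:\mathbb R^q\to\mathbb R$ is convex and differentiable. The function $g:\mathbb R^q\to\mathbb R\cup\{+\infty\}$ is proper, lower semi-continuous and convex. There is a KKT pair $(x^*,\lambda^*)$, that is,

$$-\nabla f(x^*)-A^{\mathrm T}\lambda^*\in\partial g(x^*),\qquad Ax^*=b.\tag{6}$$

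*Remark 3.1:* The first component of a KKT pair solves (5). Conversely, a solution and Slater's condition yield a KKT pair [2, Lemma 3.1]. We assume no strict convexity, no Lipschitz bound on $\nabla f$ and no rank condition on $A$. ♦

### B. Optimization Algorithm

For a gain $\theta>0$ and delays $\tau_1,\dots,\tau_m\in[0,\bar\tau]$, consider

$$\dot x(t)=\mathrm{prox}_g\Big[x(t)-\nabla f(x(t))-\sum_{j=1}^ma_j\lambda_j(t-\tau_j)\Big]-x(t),\tag{7a}$$
$$\dot\lambda(t)=A\big(x(t)+\theta\dot x(t)\big)-b.\tag{7b}$$

The initial data are $x(0)=x_0\in\mathbb R^q$ and a continuous history of $\lambda$ on $[-\bar\tau,0]$. Lyapunov stability refers to the supremum norm of these data. The algorithm of [2] is the case $\theta=1$, $\bar\tau=0$. The delays are constant except in Theorem 3.2.

Substituting (7a) into (7b) gives a retarded equation. Its right-hand side is continuous in the state and bounded on bounded sets, since a differentiable convex function has a continuous gradient. Solutions therefore exist locally and continue as long as they stay bounded [16, Chapter 2]. The same holds for measurable time-varying delays, with (7) satisfied almost everywhere. Our results apply to every maximal solution, so uniqueness is not needed. By (1), the equilibria of (7) are exactly the KKT pairs.

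Let $\kappa=\|A\|^2$, and define $\omega_*>0$ and the margin $\tau_*=\tau_*(\kappa,\theta)$ by

$$\omega_*^4=\kappa^2(1+\theta^2\omega_*^2),\qquad \tau_*=\frac{\arctan(\theta\omega_*)}{\omega_*}.\tag{8}$$

*Remark 3.2:* Suppose the $j$th equation of (7b) also receives its input with a constant delay $\tau_j'$. Replacing $\lambda_j$ by $\lambda_j(\cdot+\tau'_j)$ gives (7) with delays $\tau_j+\tau_j'$. Thus $\tau_j$ may be read as a round-trip time. Without delays, the substitution $\lambda\mapsto\lambda-\theta(Ax-b)$ turns (7) into a proximal analogue of the projected systems in [17], applied to an augmented Lagrangian. ♦

### C. Dissipation Inequalities

Fix a KKT pair and let $p^*=-\nabla f(x^*)-A^{\mathrm T}\lambda^*$. The deviations $x-x^*$ and $\lambda-\lambda^*$ satisfy (7) with $b=0$ and with $f,g$ replaced by the normalized functions
$$f(x^*+\cdot)-f(x^*)-\langle\nabla f(x^*),\cdot\rangle,\qquad g(x^*+\cdot)-g(x^*)-\langle p^*,\cdot\rangle .$$
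We call these *normalized coordinates* and keep the same letters. By (1), equation (7a) becomes

$$y=x+\dot x,\quad p\in\partial g(y),\quad w:=\nabla f(x)+p=-\dot x-\sum_ja_j\lambda_j(t-\tau_j).\tag{9}$$

The first lemma concerns the two nonlinear terms in (9). They are evaluated at different points, and the filter $\mathcal R$ allows us to treat them together.

*Lemma 3.1:* Let $f,g$ be normalized, with $f$ differentiable. Let $c>0$, and take $\beta=\min\{c,1\}$ in (3). Let $x$ be Lipschitz on $[0,T]$ with $x(0)=x_0$, let $y=x+\dot x$, and let $p\in\partial g(y)$ be a signal. Put $w=\nabla f(x)+p$ and $\eta=\bar y$. Then

$$\int_0^T\langle\mathcal Rw,\eta+c\dot\eta\rangle\,dt\ge\int_0^T\big(f(x)+g(y)\big)dt-\Theta(x_0),\tag{10}$$

where $\Theta(x_0)=(c+c^{-1})f(x_0)+f((1-c)x_0)$.

*Proof:* Write $v=\nabla f(x)$.

Suppose first that $c\le1$. Then $\beta=c$ and $\eta+c\dot\eta=y$. By (3),
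$$\langle\mathcal Rp,y\rangle=\langle p,y\rangle+(1-c)\langle\dot{\bar p},y\rangle .$$
By (2) and Lemma 2.1 applied to $g^*$, the integral of this expression is at least $\int_0^Tg(y)\,dt$.

For the smooth term, $c\dot{\bar v}=v-\bar v$ gives
$$\langle\bar v,x\rangle=\langle v,x\rangle-c\langle\dot{\bar v},x\rangle,\qquad c\langle\dot{\bar v},\dot x\rangle=\frac{d}{dt}\big[f(x)-\langle\bar v,x\rangle\big]+\langle\dot{\bar v},x\rangle .$$
Expanding $\langle\bar v+\dot{\bar v},x+\dot x\rangle$, we obtain
$$\langle\mathcal Rv,y\rangle=\langle v,x\rangle+(c^{-1}-c)\langle\dot{\bar v},x\rangle+\frac d{dt}\big[c^{-1}f(x)-(c^{-1}-1)\langle\bar v,x\rangle\big].$$
By (2) and Lemma 2.1 applied to $f^*$, the integral is at least
$$\int_0^Tf(x)\,dt-c^{-1}f(x_0)+\Big[(c^{-1}-c)f^*(\bar v)+c^{-1}f(x)-(c^{-1}-1)\langle\bar v,x\rangle\Big]_{t=T}.$$
The bracket is at least $(c^{-1}-1)\big(f^*(\bar v)+f(x)-\langle\bar v,x\rangle\big)$, which is nonnegative by the Fenchel–Young inequality. This proves (10) for $c\le1$.

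Suppose now that $c>1$. Then $\mathcal R$ is the identity, $\eta=x-e^{-t}x_0$, and
$$\eta+c\dot\eta=y+(c-1)\dot\eta=x-(1-c)e^{-t}x_0+c\dot x .$$
Pair the middle expression with $p$. By (2) and Lemma 2.1 applied to $g$, the integral is at least $\int_0^Tg(y)\,dt$. Pair the last expression with $v$. Convexity and $f(0)=0$ give
$$\langle v,\eta+c\dot\eta\rangle\ge f(x)-e^{-t}f((1-c)x_0)+c\frac d{dt}f(x).$$
Integration proves (10). ■

We next choose $c$. Define

$$h(\omega,\tau)=\operatorname{Re}\frac{(1-\mathrm ic\omega)(1+\mathrm i\theta\omega)e^{-\mathrm i\omega\tau}}{\mathrm i\omega}=(\theta-c)\cos\omega\tau-(1+c\theta\omega^2)\frac{\sin\omega\tau}{\omega},\tag{11}$$

extended continuously to $\omega=0$.

*Lemma 3.2:* There is $c>0$, depending only on $\kappa$ and $\theta$, with the following property. For every $\bar\tau<\tau_*$ there is $\varepsilon_0>0$ such that

$$P(\omega,\tau):=c\omega^2+\kappa h(\omega,\tau)\ge\varepsilon_0(1+\omega^2)\quad\text{for all }\omega\in\mathbb R,\ \tau\in[0,\bar\tau].\tag{12}$$

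*Proof:* Since $P$ is even in $\omega$, take $\omega\ge0$. The substitution
$$(\omega,\tau,\theta,c,\kappa)\mapsto(\omega\tau_*,\ \tau/\tau_*,\ \theta/\tau_*,\ c/\tau_*,\ \kappa\tau_*^2)$$
multiplies $P$ by $\tau_*$, so we may assume $\tau_*=1$. Then (8) gives
$$0<\omega_*<\pi/2,\qquad\theta=\frac{\tan\omega_*}{\omega_*}>1,\qquad\kappa=\omega_*^2\cos\omega_* .$$

*Step 1: the critical delay.* We have $P(\omega,1)=X+cY$, where
$$X=\kappa\Big(\theta\cos\omega-\frac{\sin\omega}\omega\Big),\qquad Y=\omega^2-\kappa(\cos\omega+\theta\omega\sin\omega).$$
Both vanish at $\omega_*$. We claim that both are strictly convex functions of $\omega^2\in[0,\pi^2]$. Let primes denote derivatives with respect to $\omega^2$, and put
$$\sigma_0(\omega)=\frac{\sin\omega}\omega=\int_0^1\cos(r\omega)\,dr,\qquad\sigma_1(\omega)=\frac{\sin\omega-\omega\cos\omega}{\omega^3}=\int_0^1r^2\sigma_0(r\omega)\,dr .$$
On $[0,\pi]$ the function $\sigma_0$ is nonnegative and decreasing. Hence $\sigma_1$ decreases there from $1/3$ to $1/\pi^2$. Differentiation gives
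$$4(\cos\omega)''=\sigma_1,\qquad4(\omega\sin\omega)''=-\sigma_0-\sigma_1,\qquad4\sigma_0''=\int_0^1r^4\sigma_1(r\omega)\,dr\le\frac1{15}.$$
The claim follows, because
$$4X''\ge\kappa\Big(\frac\theta{\pi^2}-\frac1{15}\Big)>0,\qquad4Y''=\kappa\big((\theta-1)\sigma_1+\theta\sigma_0\big)>0 .$$

We have $Y<0$ at $\omega=0$ and $X<0$ at $\omega=\pi$. Convexity therefore gives $Y'>0>X'$ at $\omega_*$. Choose
$$c=-X'/Y'\ \text{ evaluated at }\omega_* .$$
Then $c>0$, and $X+cY$ is strictly convex in $\omega^2$ with a double zero at $\omega_*^2$. Thus $P(\omega,1)\ge0$ on $[0,\pi]$, with equality only at $\omega_*$. Taking $\omega=0$ shows that $c<\theta-1$.

*Step 2: smaller delays and all frequencies.* Let $0\le\tau<1$. First, $P(0,\tau)=\kappa(\theta-c-\tau)>0$. For $\omega>0$, write $h=\mu(\omega)\sin(\varphi(\omega)-\omega\tau)$, where
$$\mu(\omega)=\frac{\sqrt{(1+c^2\omega^2)(1+\theta^2\omega^2)}}{\omega},\qquad\varphi(\omega)=\arctan\theta\omega-\arctan c\omega\in(0,\pi/2).$$
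Let $\omega_1\in(\pi/2,\pi)$ be the smallest positive solution of $\omega-\varphi(\omega)=\pi/2$.

For $0<\omega\le\omega_1$ we have $-\pi/2\le\varphi-\omega<\varphi-\omega\tau<\pi/2$. Hence $P(\omega,\tau)>P(\omega,1)\ge0$. By compactness, $P$ has a positive minimum on $[0,\omega_1]\times[0,\bar\tau]$.

For $\omega\ge\omega_1$, since $\mu(\omega)/\omega^2$ is decreasing,
$$\frac{P(\omega,\tau)}{\omega^2}\ge c-\kappa\frac{\mu(\omega_1)}{\omega_1^2}=\frac{P(\omega_1,1)}{\omega_1^2}>0 .$$
These two bounds prove (12). ■

We now pass from (12) to an inequality on finite intervals. Let $U=\operatorname{range}(A^{\mathrm T})$ and
$$\mathcal L\xi(t)=\ddot\xi(t)+\sum_ja_ja_j^{\mathrm T}(\xi+\theta\dot\xi)(t-\tau_j).$$
From now on, $\varepsilon$ and $C$ denote positive constants that depend only on $A$, $\theta$ and $\bar\tau$.

*Lemma 3.3:* Let $\bar\tau<\tau_*$, and take $c$ from Lemma 3.2. Let $\eta:[0,T]\to\mathbb R^q$ be Lipschitz with $\eta(0)=0$, and extend it by zero to $t<0$. Let $\xi_0\in U$ and $\xi(t)=\xi_0+\int_0^t\eta$. Then

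$$\int_0^T\langle\mathcal L\xi,\eta+c\dot\eta\rangle\,dt\ge\varepsilon E(T)-C\|\xi_0\|^2,\tag{13}$$

where $E(T)=\|\eta(T)\|^2+\|A\xi(T)\|^2+\|A\eta\|_T^2+\|\dot\eta\|_T^2$.

*Proof:* Both sides split along $\mathbb R^q=U\oplus\ker A$. The component $\eta_\perp$ in $\ker A$ contributes $\frac12\|\eta_\perp(T)\|^2+c\|\dot\eta_\perp\|_T^2$ to the left side. We may therefore assume that $\eta$ takes values in $U$.

On the complexification of $U$, let
$$\Delta(s)=s^2I+(1+\theta s)\sum_je^{-s\tau_j}a_ja_j^{\mathrm T}.$$
The matrix $A$ is injective on this space, and $\sum_j|a_j^{\mathrm T}u|^2\le\kappa\|u\|^2$. With $u^{\mathrm H}$ the conjugate transpose, (11) and (12) give

$$\begin{aligned}\operatorname{Re}\Big[\overline{\mathrm i\omega(1+\mathrm ic\omega)}\;u^{\mathrm H}\Delta(\mathrm i\omega)u\Big]&=\omega^2\Big(c\omega^2\|u\|^2+\sum_jh(\omega,\tau_j)|a_j^{\mathrm T}u|^2\Big)\\&\ge\frac{\omega^2}\kappa\sum_jP(\omega,\tau_j)|a_j^{\mathrm T}u|^2\\&\ge\varepsilon\,\omega^2(1+\omega^2)\|u\|^2.\end{aligned}\tag{14}$$

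We first show that the solutions of $\mathcal L\xi=0$ in $U$ decay exponentially. Replace each $\tau_j$ by $\rho\tau_j$, with $\rho\in[0,1]$. By (14) and the invertibility of $\Delta(0)=A^{\mathrm T}A$ on $U$, the function $\det\Delta$ has no zero on the imaginary axis for any $\rho$. Its zeros with $\operatorname{Re}s\ge0$ lie in the fixed bounded set $|s|^2\le\kappa|1+\theta s|$. By the argument principle, their number does not depend on $\rho$. At $\rho=0$, each zero solves $s^2+\sigma\theta s+\sigma=0$ for some $\sigma>0$, so that number is zero. Lemma 2.2, applied to $(\xi,\dot\xi)$, gives exponential decay.

Now extend the given function $\xi$ from $[-\bar\tau,T]$ to $\mathbb R$. For $t\le0$, set $\xi=\chi\xi_0$, where $\chi$ is a fixed smooth function equal to $1$ for $t\ge-\bar\tau$ and to $0$ for $t\le-\bar\tau-1$. For $t\ge T$, continue $(\xi,\dot\xi)$ as the solution of $\mathcal L\xi=0$. Then $\xi\in H^2(\mathbb R)$. Parseval's identity and (14) yield
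$$\int_{\mathbb R}\langle\mathcal L\xi,\dot\xi+c\ddot\xi\rangle\,dt\ge\varepsilon J,\qquad J:=\int_{\mathbb R}\big(\|\dot\xi\|^2+\|\ddot\xi\|^2\big)dt .$$
The integrand on the left vanishes for $t>T$, and its integral over $t<0$ is at most $C\|\xi_0\|^2$.

It remains to show that $E(T)\le CJ$. This is clear for the two integral terms, and $\|\eta(T)\|^2\le2\int\|\dot\xi\|\|\ddot\xi\|\le J$. Finally, integrating $\mathcal L\xi=0$ over $[T,T+1]$ gives
$$A^{\mathrm T}A\xi(T)=-\int_T^{T+1}\Big[\ddot\xi(t)+\sum_ja_ja_j^{\mathrm T}\Big(\theta\dot\xi(t-\tau_j)+\int_T^{t-\tau_j}\dot\xi\Big)\Big]dt .$$
Hence $\|A\xi(T)\|^2\le CJ$. ■

### D. Convergence Analysis

We can now state the main result.

*Theorem 3.1:* Let $A\ne0$ and $\theta>0$, and define $\tau_*$ by (8). Suppose that the delays are constant and $\max_j\tau_j<\tau_*$. Then, for every problem (5) satisfying Assumption 3.1:

(i) each equilibrium of (7) is Lyapunov stable, and each solution exists for all $t\ge0$ and is bounded;

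(ii) each solution converges to a KKT pair, so $\lim_{t\to\infty}x(t)$ solves (5);

(iii) $\int_0^\infty(\|\dot x\|^2+\|Ax-b\|^2)\,dt<\infty$, and the average $\hat y(t)=\frac1t\int_0^t(x+\dot x)$ satisfies
$$|(f+g)(\hat y(t))-(f+g)(x^*)|+\|A\hat y(t)-b\|=O(1/t).$$

The margin is exact:

(iv) if $\tau_1=\dots=\tau_m=\tau\ge\tau_*$, then for $f=g=0$ and $b=0$ there is a solution with zero multiplier history for which $x(t)$ does not converge. If $\tau>\tau_*$, this $x(t)$ is unbounded.

*Proof:* (i) Take $\bar\tau=\max_j\tau_j$. Fix any equilibrium and use normalized coordinates. Let
$$\delta=\|x_0\|+\max_{-\bar\tau\le t\le0}\|\lambda(t)\| .$$
Take $c$ from Lemma 3.2, $\beta=\min\{c,1\}$ and $\eta=\bar y$. We work on an arbitrary interval $[0,T]$ on which the solution exists. In this part, the constants in $O(\cdot)$ depend only on $A$, $\theta$ and $\bar\tau$.

Put $x^\circ=x-e^{-t}x_0$ and $\xi^\circ=\int_0^tx^\circ$, both extended by zero to $t<0$. Put $\lambda_c=\lambda(0)+(1-\theta)Ax_0$. Then

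$$\lambda(t)=\lambda_c+A(\xi^\circ+\theta x^\circ)(t)+O(\delta e^{-t}),\qquad t\ge-\bar\tau .\tag{15}$$

Indeed, integrating (7b) shows that the remainder equals $(\theta-1)e^{-t}Ax_0$ for $t\ge0$. For $t\le0$ it equals $\lambda(t)-\lambda_c$. Substitution in (9) gives
$$w=-\mathcal L\xi^\circ-A^{\mathrm T}\lambda_c+O(\delta e^{-t}).$$

Let $\xi_0\in U$ solve $A^{\mathrm T}A\xi_0=A^{\mathrm T}\lambda_c$, so that $\|\xi_0\|\le C\delta$. Define $\xi$ as in Lemma 3.3. Since $\dot x^\circ+x^\circ=y$ and $x^\circ(0)=0$, we have
$$\mathcal Rx^\circ=\eta,\qquad\mathcal R\dot x^\circ=\dot\eta,\qquad\mathcal R\xi^\circ=\xi-\xi_0 .$$
The convolution $\mathcal R$ commutes with $\mathcal L$ on functions that vanish for $t\le0$. It maps the constant signal $1$ to $1+(\beta^{-1}-1)e^{-t/\beta}$. Also $\mathcal L\xi_0=A^{\mathrm T}\lambda_c$. Therefore

$$\mathcal Rw=-\mathcal L\xi+O(\delta e^{-t/2}).\tag{16}$$

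Pair (16) with $\eta+c\dot\eta$ and integrate. The remainder contributes at most $C\delta(\max_{[0,T]}\|\eta\|+\|\dot\eta\|_T)$. By (10) and (13),
$$\varepsilon E(T)+\int_0^T\big(f(x)+g(y)\big)dt\le\Theta(x_0)+C\delta^2+C\delta\max_{0\le t\le T}E(t)^{1/2}.$$
The same inequality holds at all earlier times, and its integrand is nonnegative. Hence $\max_{[0,T]}E\le C(\Theta(x_0)+\delta^2)$. Using (4) to return from $\eta,\xi$ to $x^\circ,\xi^\circ$, and then (15), we obtain

$$\sup_{[0,T]}\big(\|x\|^2+\|\lambda\|^2\big)+\int_0^T\big(\|\dot x\|^2+\|Ax\|^2+f(x)+g(y)\big)dt\le C\big(\Theta(x_0)+\delta^2\big).\tag{17}$$

The right side does not depend on $T$, so the solution is bounded and global. Since $\Theta$ is continuous and $\Theta(0)=0$, the equilibrium is Lyapunov stable.

(ii) Return to the original coordinates. By (17), $\dot x$ and $\dot\lambda$ are square integrable. Choose times $t_k\to\infty$ at which (7) holds, $\dot x(t_k)\to0$, $\dot\lambda(t_k)\to0$, and $(x(t_k),\lambda(t_k))$ tends to a point $(x^\infty,\lambda^\infty)$. By the Cauchy–Schwarz inequality,
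$$\max_{0\le r\le\bar\tau}\|\lambda(t_k-r)-\lambda(t_k)\|^2\le\bar\tau\int_{t_k-\bar\tau}^\infty\|\dot\lambda\|^2dt\to0 .$$
Passing to the limit in (7) shows that $(x^\infty,\lambda^\infty)$ is an equilibrium. Apply (17) to this equilibrium, with initial time $t_k$. The right side tends to zero as $k\to\infty$, so the whole trajectory converges.

(iii) The integral bound is part of (17). Use normalized coordinates and let $\hat x(t)=\frac1t\int_0^tx$. Both
$$t(\hat y-\hat x)=x(t)-x_0\quad\text{and}\quad tA\hat x=\lambda(t)-\lambda(0)-\theta A(x(t)-x_0)$$
are bounded. This gives the feasibility rate. Jensen's inequality and (17) give $0\le f(\hat x)+g(\hat y)=O(1/t)$. Since $f$ is locally Lipschitz, $(f+g)(\hat y)=O(1/t)$ as well. In the original coordinates this quantity is
$$(f+g)(\hat y)-(f+g)(x^*)+\langle\lambda^*,A\hat y-b\rangle,$$
and the objective rate follows.

(iv) Let $x_0$ be a unit vector with $A^{\mathrm T}Ax_0=\kappa x_0$, and take zero multiplier history. The solution is $x=\zeta(t)x_0$, $\lambda=\ell(t)Ax_0$, where
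$$\dot\zeta(t)=-\kappa\ell(t-\tau),\qquad\dot\ell=\zeta+\theta\dot\zeta,\qquad\zeta(0)=1 .$$
The Laplace transform of $\zeta$ is
$$Z(s)=\frac{s+\kappa\theta e^{-s\tau}}{D(s)},\qquad D(s)=s^2+\kappa(1+\theta s)e^{-s\tau}.$$
At a zero of $D$ the numerator equals $s/(1+\theta s)\ne0$. Thus every zero of $D$ is a pole of $Z$.

For $\tau=\tau_*$, (8) gives $D(\mathrm i\omega_*)=0$. If $\zeta$ converged, then $rZ(r+\mathrm i\omega_*)\to0$ as $r\downarrow0$, which is impossible at a pole.

For $\tau>\tau_*$ we use the standard crossing argument [18]. The zeros of $D$ in the closed right half-plane stay in a fixed bounded set. The only possible imaginary zeros are $\pm\mathrm i\omega_*$. At such a zero,
$$\operatorname{Re}\Big(-\frac{\partial_sD}{\partial_\tau D}\Big)=\operatorname{Re}\Big(-\frac2{s^2}+\frac{\theta}{s(1+\theta s)}-\frac\tau s\Big)=\frac2{\omega_*^2}-\frac{\theta^2}{1+\theta^2\omega_*^2}>0 .$$
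So the zero is simple and moves to the right as $\tau$ increases. A pair of zeros enters the right half-plane at $\tau_*$, and none can leave it. For $\tau>\tau_*$, therefore, $Z$ has a pole with positive real part, and $\zeta$ is unbounded. ■

*Remark 3.3:* The Lyapunov function of [2] corresponds to $c=1$ in (10). For $\theta=1$ this choice gives $P(0,\tau)=-\kappa\tau$, so it violates (12) for every positive delay. This is why the filtered inequalities with $c<1$ are needed. ♦

*Remark 3.4:* With $\gamma=\arctan(\theta\omega_*)\in(0,\pi/2)$, (8) becomes
$$\tau_*=\frac{\gamma\sqrt{\cos\gamma}}{\|A\|},\qquad\theta=\frac{\tan\gamma\,\sqrt{\cos\gamma}}{\|A\|}.$$
The margin is largest when $\gamma\tan\gamma=2$, which gives $\theta\approx1.279/\|A\|$ and $\tau_*\approx0.741/\|A\|$. For the unit gain of [2] we have $\omega_*>\kappa$, and hence

$$\tau_*(\kappa,1)<\min\Big\{1,\frac{\pi}{2\|A\|^2}\Big\}.\tag{18}$$

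For large $\|A\|$, the best gain thus enlarges the margin by a factor of order $\|A\|$. ♦

*Remark 3.5:* In (7a), all coordinates of $x$ see a given multiplier with the same delay. Without this restriction there may be no positive margin. Take $A=[1\ \ 1]$, $b=0$ and $f=0$. Let $g$ be the indicator function of the line spanned by a unit vector $(\nu_1,\nu_2)$, with $\nu_1>0$ and $\epsilon=\nu_1+\nu_2>0$ small. If the two coordinates use delays $\tau>\tau'$, motion on this line has the characteristic equation
$$s^2+\epsilon(1+\theta s)\big(\nu_1e^{-s\tau}+\nu_2e^{-s\tau'}\big)=0 .$$
Put $s=\epsilon\sigma$, divide by $\epsilon^2$ and let $\epsilon\downarrow0$. The limit is $\sigma^2-(\tau-\tau')\sigma/\sqrt2+1=0$, whose roots have positive real parts. By Rouché's theorem, the system is unstable for small $\epsilon$. ♦

Lemma 3.1 also applies when the delays vary in time, as they do when multipliers are sampled and held.

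*Theorem 3.2:* Let Assumption 3.1 hold and let $\theta=1$. Let the delays $\tau_j(t)\in[0,\bar\tau]$ be arbitrary measurable functions, where
$$\bar\tau<\min\{1/4,\ 1/\|A\|^2\}.$$
Then conclusions (i)–(iii) of Theorem 3.1 hold. For every $A\neq0$, this statement becomes false if the bound is multiplied by four.

*Proof:* Follow the proof of Theorem 3.1(i) with $c=\beta=1/2$, so that $y=\eta+\frac12\dot\eta$ and $\dot\lambda=Ay$. Let $\mathcal L_0$ be the operator $\mathcal L$ with zero delays, and put
$$d_j(t)=\lambda_j(t)-\lambda_j\big(\max\{t-\tau_j(t),0\}\big).$$
Then $\lambda_j(t-\tau_j(t))=\lambda_j(t)-d_j(t)+O(\delta e^{-t})$. In place of (16) we get
$$\mathcal Rw=-\big(\mathcal L_0\xi-A^{\mathrm T}\mathcal Rd\big)+O(\delta e^{-t/2}).$$

Direct integration gives
$$\int_0^T\langle\mathcal L_0\xi,y\rangle\,dt=Q+\tfrac12\big\|A\xi(T)+\tfrac12A\eta(T)\big\|^2-\tfrac12\|A\xi_0\|^2,$$
where
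$$Q=\tfrac12\|A\eta\|_T^2+\tfrac12\|\dot\eta\|_T^2+\tfrac12\|\eta(T)\|^2+\tfrac18\|A\eta(T)\|^2 .$$
Since $|d_j(t)|\le\int_{\max\{t-\bar\tau,0\}}^t|a_j^{\mathrm T}y|$, Young's convolution inequality gives $\|d\|_T\le\bar\tau\|Ay\|_T$. With $\varrho=\bar\tau\max\{4,\kappa\}<1$, it follows that
$$\int_0^T\langle\mathcal Rd,Ay\rangle\,dt\le2\bar\tau\|Ay\|_T^2=2\bar\tau\|A\eta\|_T^2+\frac{\bar\tau}2\|A\dot\eta\|_T^2+\bar\tau\|A\eta(T)\|^2\le\varrho Q .$$
The last step uses $\|A\eta(T)\|^2\le\frac\kappa2\|\eta(T)\|^2+\frac12\|A\eta(T)\|^2$.

Hence (13) holds with $\mathcal L\xi$ replaced by $\mathcal L_0\xi-A^{\mathrm T}\mathcal Rd$, and (17) follows as before. Its constant depends on the delays only through $\bar\tau$, so it applies from any initial time. The proofs of (ii) and (iii) are unchanged.

The last assertion follows from (18) and Theorem 3.1(iv). ■

## IV. Application to Distributed Optimization

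Consider $n\ge2$ agents on a connected undirected graph with edge weights $\alpha_{ij}=\alpha_{ji}>0$ and neighbor sets $\mathcal N_i$. Let $L_n$ be the weighted Laplacian, with largest eigenvalue $\Lambda$. The agents seek to solve

$$\min\ \sum_{i=1}^n\big(f^i(x_i)+g^i(x_i)\big)\quad\text{subject to}\quad x_1=\dots=x_n\in\mathbb R^q.\tag{19}$$

*Assumption 4.1:* Each $f^i$ is convex and differentiable. Each $g^i$ is proper, lower semi-continuous and convex. Some $x^\star\in\mathbb R^q$ satisfies $0\in\sum_i\big(\nabla f^i(x^\star)+\partial g^i(x^\star)\big)$.

Each link has a constant delay $\tau_{ij}=\tau_{ji}$. Agent $i$ transmits $r_i=x_i+\theta\dot x_i$, with $r_i=0$ for $t<0$, and runs

$$\dot x_i=\mathrm{prox}_{g^i}\big[x_i-\nabla f^i(x_i)-u_i\big]-x_i,\tag{20a}$$
$$\dot u_i(t)=\sum_{j\in\mathcal N_i}\alpha_{ij}\big(r_i(t-\tau_{ij})-r_j(t-\tau_{ij})\big),\qquad u_i(0)=0.\tag{20b}$$

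As in the delay model of [9], an agent compares each received value with its own value of the same age.

*Corollary 4.1:* Let Assumption 4.1 hold and let $\theta>0$. If all $\tau_{ij}<\tau_*(\Lambda,\theta)$, then, for any $x_1(0),\dots,x_n(0)$, the states $(x_1(t),\dots,x_n(t))$ converge to a solution of (19). If all link delays equal some $\tau\ge\tau_*(\Lambda,\theta)$, convergence fails for $f^i=g^i=0$ and some initial state.

*Proof:* Orient the edges, and let $Ax$ have the block $\sqrt{\alpha_{ij}}\,(x_i-x_j)$ on the edge $(i,j)$. Then $A^{\mathrm T}A=L_n\otimes I_q$, so $\kappa=\Lambda$. By connectivity, $\operatorname{range}(A^{\mathrm T})$ consists of the vectors whose blocks sum to zero. Hence Assumption 4.1 implies Assumption 3.1 with $b=0$.

Define edge multipliers by $\dot\lambda=Ar$, with $\lambda=0$ for $t\le0$, and give each one the delay of its edge. Integrating (20b) shows that $u$ is the delayed sum in (7a). Both assertions now follow from Theorem 3.1. ■

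*Remark 4.1:* The node-based algorithm in [2, Section IV] has $A=L_n\otimes I_q$ and $\theta=1$. If agent $j$ and its neighbors all use $\lambda_j$ with the same constant delay $\tau_j$, Theorem 3.1 gives the exact worst-case margin $\tau_*(\Lambda^2,1)$. ♦

## V. Conclusion

With one constant delay per multiplier, the proximal algorithm with derivative feedback has the same worst-case delay margin over all convex problems (5) with a KKT pair as it has for the zero objective. This holds for every positive gain and every nonzero constraint matrix, and it identifies the gain with the largest margin. For time-varying delays and unit gain, the margin has been determined within a factor of four. Its exact value is left open.
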